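# Worst-case excess cost of static approximation and other moment-based trading rules under autoregressive price dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the static approximation method, which executes a buy order over $T$ periods without intermediate selling by re-solving a quadratic programming problem in each period. Prices follow the second-order autoregressive (AR(2)) model with coefficients $1-v$ and $v$, where $-1/3<v<1$. The information factor has arbitrary dimension, and the noise terms are independent with laws that may vary in time. The excess cost of a trading rule over the unconstrained optimum is compared with that of the best sign-constrained adaptive strategy. For $v=0$, the worst-case ratio of the method is exactly $\lfloor (T+1)^2/4\rfloor/T$, and no rule using finitely many moments of the noise does better. For general $v$, the best ratio of such rules is $\big(\frac14+\frac{v^2}{2(1+3v)}\big)T+O(1)$, and a truncation rule attains this estimate. For the static approximation method, a lower bound of order $T/\ln T$ also holds with identically distributed noise and, separately, with a single Gaussian announcement.

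*Keywords:* optimal trading; execution cost; static approximation; autoregressive behavior; certainty equivalence; lower bound

## 1. Introduction and motivation

A trader with a large buy order divides it over several periods and adjusts the remaining trades as price forecasts change. With linear price impact and no sign restrictions, the best adjustment is obtained by replacing all future noise by its mean (Simon, 1956; Theil, 1957). However, the resulting strategy may sell in the middle of the buy order. If selling is forbidden, the optimal strategy depends on the law of the noise and is in general no longer explicit.

Bertsimas and Lo (1998) studied optimal execution by dynamic programming under a first-order autoregressive (AR(1)) price model with a market information factor. Bertsimas et al. (1999) treated portfolios and suggested the static approximation method for the constrained problem. Singh and Dharmaraja (2017) extended the price model to AR(2) dynamics. They formulated the static problem as a quadratic programming (QP) problem, studied its convexity, and used the same method to obtain adaptive strategies. Convexity makes each QP problem easy to solve. It does not tell us how good the sequence of solutions is, or whether a better method can be built from the means and covariances by which white noise is specified.

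The method is also known as certainty-equivalent or model predictive control, and its quality has been studied in several ways. Bertsekas (2005) surveyed guarantees for such policies, including comparisons with open-loop plans. Boyd et al. (2014) and Moallemi and Sağlam (2017) assessed trading policies against numerical bounds computed for each instance. Clinet et al. (2021) used the method to enforce nonnegative trading rates, and preferred it to the floor at zero suggested by Busseti and Boyd (2015). Yan and Reiffers-Masson (2023) bounded the additive loss of re-solving and projection policies in terms of the noise variance, under regularity conditions. Messerer et al. (2024) proved that the loss is of fourth order in the noise level for smooth unconstrained problems. To our knowledge, no sharp guarantee that is uniform over the forecasts and noise laws has been given for sign-constrained execution.

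In this paper, costs are measured from the unconstrained adaptive optimum. This removes the price level and the part of the impact cost that no strategy can avoid. We divide the excess cost of a rule by the least excess cost that the sign constraints permit, and take the worst case over instances. For AR(2) coefficients $1-v$ and $v$ with $-1/3<v<1$, and independent noise whose law may vary in time, we prove the following.

1. For $v=0$ and $T\ge3$, the ratio of the static approximation method is exactly
$$\kappa_T=\frac{\lfloor (T+1)^2/4\rfloor}{T}.$$
No rule that uses finitely many moments of the noise has a smaller ratio.

2. For general $v$, every such rule has ratio at least $\gamma(v)T-O(1)$, where
$$\gamma(v)=\frac{(1+v)(1+2v)}{4(1+3v)}=\frac14+\frac{v^2}{2(1+3v)}.$$
A truncation rule has ratio at most $\gamma(v)T+O(1)$. For the AR(2) coefficients in the experiments of Singh and Dharmaraja (2017), $\gamma=0.3$.

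3. The static approximation method has ratio at least of order $T/\ln T$ even if the noise is identically distributed over time. The same holds if the only noise is one Gaussian announcement.

The lower bounds use an information factor of dimension $T$. Two general techniques are borrowed: matching the moments of two laws, as in minimax statistics (e.g., Cai and Low, 2011), and proving a martingale inequality through a special function (Burkholder, 1984).

Section 2 sets up the problem. Section 3 proves the lower bound, and Section 4 gives the rules that attain it. Section 5 treats identically distributed noise and Gaussian noise. Section 6 contains a numerical illustration, and Section 7 concludes.

## 2. Optimal trading problem and the static approximation method

Consider an order to buy $\bar S>0$ shares of one asset in $T$ periods. Portfolios are discussed in Remark 4. The execution price follows the model of Singh and Dharmaraja (2017),
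$$P_t=uP_{t-1}+vP_{t-2}+aS_t+BX_t+\epsilon_t,\qquad X_t=CX_{t-1}+\eta_t, \tag{1}$$
where $S_t$ is the trade, $a>0$, and $X_t\in\mathbb R^M$ is the information factor. Throughout,
$$u=1-v,\qquad -1/3<v<1. \tag{2}$$
The case $v=0$ is the AR(1) model.

For given $T$ and $v$, an *instance* consists of the deterministic data $(\bar S,a,M,B,C,X_1,P_0,P_{-1})$ and the laws of $\epsilon_1,\dots,\epsilon_T,\eta_2,\dots,\eta_T$. These noise terms are independent, centered and square integrable, and may be degenerate. When choosing $S_t$, the trader knows $\epsilon_r$ for $r<t$ and $\eta_r$ for $r\le t$. Conditional expectation given this information is denoted by $E_t$.

A *strategy* is an adapted square-integrable vector $S=(S_1,\dots,S_T)'$ with $\sum_tS_t=\bar S$. It is *admissible* if $S\ge0$. The trading problem is
$$\text{(P1)}\qquad \min\ J(S)=E\sum_{t=1}^TP_tS_t\quad\text{over admissible }S.$$

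We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_t$ for the unit vectors, and $x^+,x^-\ge0$ for entrywise positive and negative parts. Constants in $O(\cdot)$ depend only on $v$. Let $W$ be the random price vector given by (1) when nothing is traded. Define
$$h_0=1+2v,\qquad h_j=v(-v)^{|j|}\ \ (j\ne0),\qquad H=[h_{r-t}]_{T\times T},$$
$$c=\frac{a}{2(1+v)},\qquad \lambda=\sum_{j\in\mathbb Z}h_j=\frac{1+3v}{1+v},\qquad \Lambda=\sum_{j\in\mathbb Z}|h_j|.$$
Thus $\gamma(v)=h_0/(4\lambda)$, and $H$ is the identity when $v=0$.

**Lemma 1.** *Every strategy satisfies $\sum_tP_tS_t=W'S+c(\bar S^2+S'HS)$. Moreover, $h_0-h_j\ge1/3$ for $j\neq0$, and*
$$\lambda\|x\|^2\le x'Hx\le\Lambda\|x\|^2\qquad\forall\,x\in\mathbb R^T. \tag{3}$$

*Proof.* See Appendix A.

The static approximation method produces a strategy $S^{SA}$ by the following steps, for $t=1,\dots,T$.

**Step 1.** Minimize $(E_tW)'s+c\,s'Hs$ over $s\in\mathbb R^T$, subject to $s\ge0$, $\sum_rs_r=\bar S$, and $s_r=S^{SA}_r$ for $r<t$.

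**Step 2.** Trade $S_t^{SA}=s_t$.

The next lemma states certainty equivalence in the form that we need.

**Lemma 2.** *The function $J$ has a unique minimizer $Z$ over all strategies. Put $Y^t=E_tZ$.*

*(a) $Z$ is the only strategy such that, for every $t$, $E_t(W+2cHZ)_r$ is the same for all $r\ge t$.*

*(b) For every strategy $S$,*
$$\Delta(S):=\frac{J(S)-J(Z)}{c}=E\big[(S-Z)'H(S-Z)\big]. \tag{4}$$

*(c) The objective in Step 1 can be replaced by $(s-Y^t)'H(s-Y^t)$. Consequently, $S^{SA}_r=Z_r$ for all $r\le t$ on the event that $Y^1,\dots,Y^t\ge0$. Without the constraint $s\ge0$, Steps 1 and 2 produce $Z$.*

*Proof.* See Appendix A.

We call $\Delta(S)$ the *excess cost* of $S$. Let $\Delta^*$ be its infimum over admissible strategies, so that $c\Delta^*$ is the true cost of forbidding sales.

A *rule of order $q$* assigns an admissible strategy to each instance, with one restriction. The trade $S_t$ may depend only on the deterministic data, the noise observed so far, and the moments of the noise of order at most $q$ (those that exist). The *worst-case ratio* of a rule $\pi$ is
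$$\rho_T(\pi)=\inf\{\rho\ge1:\ \Delta(S^\pi)\le\rho\,\Delta^*\ \text{for every instance}\},$$
with $\inf\emptyset=\infty$. The static approximation method has order one. Any modification that also uses the covariance matrices has order two.

## 3. A lower bound for moment-based rules

We first show how to prescribe the unconstrained optimum within model (1).

**Lemma 3.** *Let $\bar z\in\mathbb R^T$ have positive sum, let $f_0,\dots,f_{T-1}\in\mathbb R$, and let $\xi_2,\dots,\xi_T$ be independent centered square-integrable scalars. Let $\zeta^s$ be the unique zero-sum vector supported on $\{s,\dots,T\}$ for which $(H\zeta^s)_r-f_{r-s}$ is constant over $r\ge s$. There is an instance with $M=T$, $\epsilon=0$ and $\eta_s=\xi_s\beta$ in which*
$$Z=\bar z+\sum_{s=2}^T\xi_s\zeta^s.$$
*The deterministic data and the vector $\beta$ do not depend on the laws of the $\xi_s$.*

**Lemma 4.** *For every $q\ge1$ and $\varepsilon>0$ there are finitely supported random variables $R_0\ge0$ and $R_1\ge-1$ that have the same first $q$ moments and satisfy $\Pr(R_1=-1)\ge1-\varepsilon$.*

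*Proofs.* See Appendix B.

**Theorem 1.** *Let $T\ge3$, and let $\pi$ be a rule of any finite order $q\ge1$.*

*(a) If $v=0$, then $\rho_T(\pi)\ge\kappa_T$.*

*(b) Under (2), $\rho_T(\pi)\ge\gamma(v)T-O(1)$, where the constant does not depend on $q$ or $\pi$.*

*Proof.* Put $k=\lfloor T/2\rfloor$, $\tau=T-k-1\ge1$ and $I=\{\tau+1,\dots,T-1\}$. Define two zero-sum vectors by
$$\zeta=\sum_{r\in I}(\mathbf e_r-\mathbf e_T),\qquad w_t=\begin{cases}1,&t\in I,\\-k/(T-k),&t\notin I.\end{cases} \tag{5}$$
For a square-integrable random variable $R$ and a number $K>0$, consider
$$Z=(\underbrace{K,\dots,K}_{\tau},\ \underbrace{R,\dots,R}_{k},\ K-kR)'=EZ+(R-ER)\zeta. \tag{6}$$
Apply Lemma 3 with $\bar z=EZ$, with $f_j=(H\zeta)_{\tau+1+j}$ for $j\le k$ and $f_j=0$ otherwise, and with $\xi_{\tau+1}=R-ER$ as the only nonzero noise. It gives an instance with unconstrained optimum (6), in which $R$ is announced in period $\tau+1$.

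Take $R=R_0$ and $R=R_1$ from Lemma 4. Use the same $K\ge1$ in both instances, large enough that $K-kR\ge1$ always holds. The two instances have the same deterministic data and the same noise moments up to order $q$, and all noise observed through period $\tau$ is zero. Hence $\pi$ makes the same first $\tau$ trades in both.

We may assume that $\rho_T(\pi)<\infty$. For $R=R_0$, the strategy $Z$ is admissible and $\Delta^*=0$, so $\pi$ must follow $Z$. Its first $\tau$ trades therefore equal $K$ in both instances.

Now let $R=R_1$ and $d=S^\pi-Z$. On the event $R=-1$ we have $d_t=0$ for $t\le\tau$ and $d_r\ge1$ for $r\in I$. Since $d$ has zero sum, $d-\zeta$ is a nonnegative combination of the vectors $\mathbf e_r-\mathbf e_T$, $r\in I$. Further,
$$(\mathbf e_r-\mathbf e_T)'H\zeta=k(h_0-h_{T-r})+\sum_{s\in I}(h_{r-s}-h_{T-s}).$$
This equals $k+1$ when $v=0$, and is at least $k/3-2\Lambda$ in general. Suppose that $v=0$ or $k\ge6\Lambda$. Then
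$$d'Hd\ge\zeta'H\zeta+2(d-\zeta)'H\zeta\ge\zeta'H\zeta$$
on this event, so $\Delta(S^\pi)\ge(1-\varepsilon)\zeta'H\zeta$.

On the other hand, $Z+w$ is admissible because $R\ge-1$ and $k/(T-k)\le1$. Thus $\Delta^*\le w'Hw$. Letting $\varepsilon\to0$ gives
$$\rho_T(\pi)\ge\frac{\zeta'H\zeta}{w'Hw}. \tag{7}$$

For $v=0$, the numerator is $k(k+1)$ and the denominator is $kT/(T-k)$. Their quotient is $(k+1)(T-k)/T=\kappa_T$, which proves (a).

For (b), we have $\zeta'H\zeta\ge h_0k^2-2\Lambda k=h_0T^2/4-O(T)$. Extend $w$ by zeros to $\mathbb Z$, and let $w^{(j)}$ be its shift by $j$ places. Since $\|w-w^{(1)}\|^2\le10$, we have $\|w-w^{(j)}\|^2\le10j^2$. Also $\|w\|^2=T+O(1)$. Therefore
$$w'Hw=\lambda\|w\|^2-\sum_{j\ge1}h_j\|w-w^{(j)}\|^2=\lambda T+O(1). \tag{8}$$
Now (7) gives (b) for large $T$. The remaining horizons are absorbed in the constant. ∎

**Remark 1.** The first $\tau$ forecasts in (6) are nonnegative, so they give no warning that the constraints will bind. A trader who knows the law of $R_1$ withholds a little in each early period. A trader who has withheld nothing must absorb the entire correction in the last period.

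**Remark 2.** Equation (8) holds whenever $|v|<1$. For $-1<v<-1/3$ we have $\lambda<0$, so the cost is not convex for long horizons. This explains the lower limit in (2).

## 4. Rules that attain the lower bound

For a vector $y$, put
$$n(y)=\sum_ry_r^-,\qquad F(y)=\|y^-\|^2+n(y)^2.$$
The *truncation* $\operatorname{tr}(S)$ of a strategy $S$ buys $S_t^+$ in each period until the order is complete. Its cumulative purchases are $\min\{\bar S,\sum_{r\le t}S_r^+\}$, so it is admissible. With $g=S^+-\operatorname{tr}(S)$ we have
$$\operatorname{tr}(S)-S=S^--g,\qquad g\ge0,\qquad\sum_tg_t=n(S),\qquad g'S^-=0. \tag{9}$$
It follows that
$$\|\operatorname{tr}(S)-S\|^2\le F(S)\le2n(S)^2. \tag{10}$$
The *truncation rule* is $S^{TR}=\operatorname{tr}(Z)$. It has order one by Lemma 2(c).

The static approximation method is harder to analyze, since it may withhold purchases for a forecast violation that never occurs. We show that for $v=0$ it satisfies the first bound in (10) in expectation. For $D\in\mathbb R$ and $y\in\mathbb R^m$, define
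$$\Psi(D,y)=\min\Big\{\|d\|^2:\ d\ge-y,\ \sum_rd_r\ge-D\Big\},$$
$$V(D,y)=\Psi(D,y)+\big[(D+n(y))^+\big]^2.$$
For the empty vector, set $V(0,\emptyset)=0$. Lemma 5 describes the effect of a trade on $V$, and Lemma 6 controls the effect of new information.

**Lemma 5.** *Suppose that $\sum_ry_r\ge D$. Let $d$ minimize $\|d\|^2$ subject to $d\ge-y$ and $\sum_rd_r=-D$, and let $\hat y$ be $y$ without its first entry. Then*
$$d_1^2+V(D+d_1,\hat y)\le V(D,y)\qquad\text{and}\qquad D+d_1\le D^++y_1^-.$$

**Lemma 6.** *If $N\ge D^+$, then*
$$\Gamma_{D,N}(y)=\|y^-\|^2+(N+n(y))^2-V(D,y)$$
*is convex on every hyperplane on which $\sum_ry_r$ is constant.*

*Proofs.* See Appendix C.

**Proposition 1.** *If $v=0$, then $E\|S^{SA}-Z\|^2\le EF(Z)$.*

*Proof.* Write $S=S^{SA}$ and $Y^{T+1}=Z$. For $t=1,\dots,T+1$, put
$$D_t=\sum_{r<t}(S_r-Z_r),\qquad N_t=\sum_{r<t}Z_r^-,\qquad y^t=(Y_t^t,\dots,Y_T^t),$$
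$$U_t=\sum_{r<t}(S_r-Z_r)^2+V(D_t,y^t)-F(Y^t).$$
Since $V(0,y)=F(y)$, we have $U_1=0$. Also $U_{T+1}=\|S-Z\|^2-F(Z)$. Each $U_t$ is integrable, because $V$ and $F$ have quadratic growth.

By Lemma 2(c), Step 1 in period $t$ is the problem of Lemma 5 with $(D,y)=(D_t,y^t)$. Here $y_1=Z_t$ and $d_1=S_t-Z_t$. The second inequality of that lemma gives $D_t^+\le N_t$ by induction. The first gives
$$U_t\ge\sum_{r\le t}\big[(S_r-Z_r)^2-(Z_r^-)^2\big]-\Gamma_{D_{t+1},N_{t+1}}(\hat y^t). \tag{11}$$
Replacing $\hat y^t$ by $y^{t+1}$ turns the right side into $U_{t+1}$.

The quantities $D_{t+1}$ and $N_{t+1}$ are known at time $t$. So is the sum of the entries of $y^{t+1}$, which is $\bar S-\sum_{r\le t}Z_r$. Moreover, $E_ty^{t+1}=\hat y^t$. Lemma 6 and the conditional Jensen inequality therefore give $U_t\ge E_tU_{t+1}$. For $t=T$ both vectors are empty, and (11) gives this directly. Hence $EU_{T+1}\le0$. ∎

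**Theorem 2.** *Let $T\ge3$.*

*(a) If $v=0$, then $\rho_T(SA)=\rho_T(TR)=\kappa_T$.*

*(b) Under (2), $\rho_T(TR)\le\gamma(v)T+(3\Lambda+\Lambda^2/h_0)/\lambda$.*

*Proof.* Let $S$ be any admissible strategy. Fix an outcome and put $x=S-Z$. Then $x$ has zero sum and $Z^-\le x^+$. If $x=0$, then $Z^-=0$ and the pathwise bounds below are trivial. Otherwise, let $k\in\{1,\dots,T-1\}$ be the number of positive entries of $x$, and let $\sigma$ be their sum. Define $\omega\ge0$ by $\omega^2=\sum_{x_t>0}(x_t-\sigma/k)^2$. Then
$$\|x^+\|^2=\omega^2+\frac{\sigma^2}{k},\qquad \|x^+\|_\infty\le\frac\sigma k+\omega,$$
and the Cauchy–Schwarz inequality applied to the other $T-k$ entries gives
$$\|x\|^2\ge\omega^2+\frac{T\sigma^2}{k(T-k)}\ge\omega^2+\frac{4\sigma^2}{T}. \tag{12}$$

(a) Since $\kappa_T\ge1$ and $(k+1)(T-k)\le T\kappa_T$, inequality (12) gives
$$F(Z)\le\omega^2+\frac{k+1}{k}\sigma^2\le\kappa_T\|x\|^2.$$
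Taking expectations and minimizing over $S$ yields $EF(Z)\le\kappa_T\Delta^*$. Proposition 1 and (10) now give the two upper bounds. Theorem 1(a) gives equality.

(b) Let $d=S^{TR}-Z=Z^--g$, as in (9). Since $g\ge0$ and $h_j\le h_0$, we have $g'Hg\le h_0n(Z)^2\le h_0\sigma^2$. Hence
$$d'Hd\le\Lambda\|x\|^2+2\Lambda\sigma\Big(\frac\sigma k+\omega\Big)+h_0\sigma^2.$$
Use $\sigma^2/k\le\|x\|^2$ and $2\Lambda\sigma\omega\le h_0T\omega^2/4+4\Lambda^2\sigma^2/(h_0T)$. Together with (12), they give
$$d'Hd\le\Big(\frac{h_0T}{4}+3\Lambda+\frac{\Lambda^2}{h_0}\Big)\|x\|^2.$$
Finally, $\|x\|^2\le x'Hx/\lambda$ by (3). Take expectations and minimize over $S$. ∎

**Remark 3.** By Theorems 1 and 2, the best ratio among rules of order $q$ is $\gamma(v)T+O(1)$ for every $q\ge1$. Since $\gamma(v)>1/4$ for $v\ne0$, a second lag of either sign worsens the best guarantee over long horizons.

**Remark 4.** For a portfolio with a positive diagonal impact matrix, the cost, the constraints and Step 1 separate by asset. Sell orders reduce to buy orders by a change of sign. The proofs of the upper bounds use only a filtration and a square-integrable $W$, so they apply to each asset even when the assets share information. The portfolio ratio is therefore at most the largest of the single-asset bounds. In particular, for an AR(1) portfolio with execution times at most $T$, the static approximation method has ratio at most $\kappa_T$, whatever the number of assets.

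## 5. Identically distributed noise and Gaussian noise

The instances in Theorem 1 use a strongly skewed law and a fixed announcement date. For the static approximation method, either feature can be removed at the price of a logarithmic factor.

**Theorem 3.** *Assume (2). There is $c_v>0$ such that, for all sufficiently large $T$, each of the following classes contains an instance with*
$$\Delta(S^{SA})\ge c_v\frac{T}{\ln T}\,\Delta^*>0.$$

*(a) Instances with $\epsilon=0$ in which one $\eta_s$ is Gaussian and the others vanish.*

*(b) Instances with $\epsilon=0$ in which $\eta_2,\dots,\eta_T$ are identically distributed and take two values.*

*Proof.* For any deterministic zero-sum vector $x$, the strategy $\operatorname{tr}(Z+x)$ is admissible. By (3) and (10),
$$\Delta^*\le\Lambda\big(2\|x\|^2+4E\,n(Z+x)^2\big). \tag{13}$$
Also, $\Delta^*\ge\lambda E\|Z^-\|^2$. Thus $\Delta^*=0$ would force $Z\ge0$ and hence $S^{SA}=Z$. Positivity of $\Delta^*$ therefore follows from that of $\Delta(S^{SA})$.

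(a) Use (5) and (6) with $R$ standard normal, $\delta=\sqrt{2\ln T}$ and $K=(k+1)\delta$. Since $EZ\ge0$, the method follows $Z$ through period $\tau$. If $R<0$, its deviations on $I$ are at least $|R|$ each, so its last deviation is at most $-k|R|$. Thus $\Delta(S^{SA})\ge\lambda k^2/2$.

On the other hand, $n(Z+\delta w)\le k(|R|-\delta)^+$, and
$$E\big[((|R|-\delta)^+)^2\big]\le e^{-\delta^2/2}=1/T.$$
Inequality (13) with $x=\delta w$ gives $\Delta^*=O(T\ln T)$, which proves (a).

(b) See Appendix D. ∎

## 6. Numerical illustration

Take $v=0$ and $T=20$, the horizon used by Singh and Dharmaraja (2017). Then $\kappa_{20}=5.5$. Thus at least $2/11$ of the gap between the static approximation method and the unconstrained optimum is unavoidable, and this fraction cannot be increased.

In (6), let $R=-1$ with probability $\theta=b/(b+1)$ and $R=b>0$ otherwise, and put $K=10(b+1)$. The method follows $Z$ for nine periods and has excess cost $110\theta$. A trader who instead withholds a total of $y\in[0,11]$ shares evenly over these periods, and then continues optimally, has excess cost
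$$\frac{y^2}{9}+(1-\theta)\frac{y^2}{11}+\theta\big[10+(10-y)^2\big].$$
The minimum is at the interior point $y=99\theta/(2+9\theta)$, and it is global by convexity. Hence $\Delta^*=220\theta/(2+9\theta)$, and the ratio is $1+4.5\theta$. Table 1 shows that the ratio is substantial even for a symmetric announcement.

**Table 1.** Excess costs for $T=20$ and $v=0$, in units of $a/2$

| $b$ | $\theta$ | $\Delta(S^{SA})$ | $\Delta^*$ | Ratio |
|---|---|---|---|---|
| 1 | 0.50 | 55.0 | 16.92 | 3.250 |
| 9 | 0.90 | 99.0 | 19.60 | 5.050 |
| 99 | 0.99 | 108.9 | 19.96 | 5.455 |

## 7. Conclusion and future work

With independent, time-varying noise and an unrestricted factor dimension, the static approximation method has worst-case ratio exactly $\kappa_T$ under the AR(1) model. Covariances and finitely many higher moments cannot improve it. Under the AR(2) models (2), the best ratio of a moment-based rule is $\gamma(v)T+O(1)$. These ratios concern excess cost over the unconstrained optimum, and not the total amount paid.

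Several questions remain. For $v\ne0$, the matching upper bound is proved only for the truncation rule, so the static approximation method may be worse. Theorem 3 leaves a logarithmic gap for $v=0$. It does not cover noise that is both Gaussian and identically distributed, or a factor of fixed dimension. The problem with a stochastic dominance constraint has not been treated here.

## Appendix A

*Proof of Lemma 1.* As in Singh and Dharmaraja (2017), iterating (1) gives $P_t=W_t+a\sum_{r\le t}L_{t-r}S_r$, where $L_0=1$, $L_1=u$ and $L_{j+1}=uL_j+vL_{j-1}$. For $u=1-v$, the solution is $L_j=(1+v(-v)^j)/(1+v)$. Therefore
$$\sum_{r\le t}L_{t-r}S_rS_t=\frac12\sum_{r,t}L_{|t-r|}S_rS_t+\frac12\|S\|^2=\frac{\bar S^2+S'HS}{2(1+v)}.$$
The symbol of $H$ is
$$\sum_jh_je^{ij\theta}=1+v+\frac{v(1-v^2)}{1+2v\cos\theta+v^2}.$$
For either sign of $v$, its minimum is attained at $\theta=0$ and equals $\lambda$. It is at most $\Lambda$. Parseval's identity gives (3).

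If $v\ge0$, then $h_0-h_j\ge1$ for $j\ne0$. If $v<0$, then $h_j<0$ for $j\neq0$ and $h_0>1/3$. ∎

*Proof of Lemma 2.* The strategies form a closed affine subspace of $L^2$, on which $J$ is continuous and strongly convex. Thus the minimizer exists and is unique. With $G=W+2cHZ$, it is characterized by $E[G'd]=0$ for all adapted zero-sum $d\in L^2$.

Take $d=\xi(\mathbf e_r-\mathbf e_t)$, with $r\ge t$ and $\xi\in L^2$ known at time $t$. This gives the condition in (a). Conversely, that condition implies $E[G'd]=0$, since $d=\sum_td_t(\mathbf e_t-\mathbf e_T)$. Expanding $J$ around $Z$ gives (b).

For (c), write $E_tW=E_tG-2cHY^t$. By (a), $(E_tG)'s$ is constant when the past entries and the sum of $s$ are fixed. Completing the square gives the new objective. If the past trades agree with $Z$ and $Y^t$ is feasible, then $Y^t$ is the unique minimizer, and its $t$th entry is $Z_t$. The remaining claims follow by induction. ∎

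## Appendix B

*Proof of Lemma 3.* Let $H_s$ be the principal submatrix of $H$ on $\{s,\dots,T\}$, and let $f^s=(f_{r-s})_{r\ge s}$. On these coordinates, the conditions defining $\zeta^s$ have the unique solution
$$\zeta^s=H_s^{-1}f^s-(\mathbf 1'H_s^{-1}f^s)\mu^s,\qquad\mu^s=\frac{H_s^{-1}\mathbf 1}{\mathbf 1'H_s^{-1}\mathbf 1}. \tag{B.1}$$

Fix $a>0$ and a price level $p_0$. Put $\bar S=\sum_t\bar z_t$ and $\bar W_t=p_0-2c(H\bar z)_t$, and set $P_0=P_{-1}=\bar W_0=\bar W_{-1}=p_0$. Let $B=\mathbf e_1'$, and let $C$ be the shift $Cx=(x_2,\dots,x_T,0)'$. With $f_{-1}=f_{-2}=0$, choose
$$X_1=(\bar W_t-u\bar W_{t-1}-v\bar W_{t-2})_{t=1}^T,\qquad \beta=-2c\,(f_j-uf_{j-1}-vf_{j-2})_{j=0}^{T-1}.$$
Since $BC^jx=x_{j+1}$, recursion (1) gives $W_t=\bar W_t-2c\sum_{s=2}^t\xi_sf_{t-s}$. The proposed $Z$ is a strategy, and for $r\ge t$,
$$E_t(W+2cHZ)_r=p_0+2c\sum_{s=2}^t\xi_s\big[(H\zeta^s)_r-f_{r-s}\big].$$
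This does not depend on $r$, so Lemma 2(a) applies. ∎

*Proof of Lemma 4.* For $b>0$, let $\alpha_0,\dots,\alpha_q$ be the Lagrange basis polynomials for the nodes $0,\dots,q$, evaluated at $-1/b$. Every polynomial $\varphi$ of degree at most $q$ satisfies $\varphi(-1)=\sum_j\alpha_j\varphi(jb)$. Thus the positive measures
$$\sum_j\alpha_j^+\delta_{jb}\qquad\text{and}\qquad\delta_{-1}+\sum_j\alpha_j^-\delta_{jb}$$
have equal moments of orders $0,\dots,q$, where $\delta_x$ is the unit mass at $x$. Normalize them to obtain the laws of $R_0$ and $R_1$. As $b\to\infty$, we have $\alpha_0\to1$ and $\alpha_j\to0$ for $j\ge1$. Hence $\Pr(R_1=-1)\to1$. ∎

## Appendix C

*Proof of Lemma 5.* The optimality conditions give $d_r=\max\{-y_r,\nu\}$, where $\nu$ is chosen so that $\sum_rd_r=-D$. This sum is continuous and nondecreasing in $\nu$, and equals $n(y)$ at $\nu=0$.

*Case 1: $D+n(y)\ge0$.* We can take $\nu\le0$. Then $d=y^--g$, where $g_r=\min\{y_r^+,-\nu\}\ge0$ and $\sum_rg_r=D+n(y)$. In particular, $d_1\le y_1^-$ and $d_1^2=(y_1^-)^2+g_1^2$. Also
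$$D+d_1+n(\hat y)=D+n(y)-g_1\ge0.$$
Hence $\Psi(D,y)=\|y^-\|^2$ and $\Psi(D+d_1,\hat y)=\|\hat y^-\|^2$. It follows that
$$d_1^2+V(D+d_1,\hat y)=\|y^-\|^2+g_1^2+(D+n(y)-g_1)^2\le V(D,y).$$

*Case 2: $D+n(y)<0$.* Now $\nu>0$, so $d\ge y^-$, and $d$ also solves the problem defining $\Psi$. Thus $V(D,y)=\|d\|^2$. The tail $\hat d$ of $d$ is feasible for $\Psi(D+d_1,\hat y)$, and
$$D+d_1=-\sum_{r\ge2}d_r\le-n(\hat y)\le0.$$
Hence $V(D+d_1,\hat y)\le\|\hat d\|^2$, and both claims follow. ∎

*Proof of Lemma 6.* Restrict $\Gamma=\Gamma_{D,N}$ to a line whose direction $x$ has zero sum. Write
$$\Gamma(y)=\phi(n(y))+\|y^-\|^2-\Psi(D,y),\qquad\phi(z)=(N+z)^2-[(D+z)^+]^2.$$
Along the line, $\Psi$ is the squared distance from $y$ to the fixed closed convex set $\{s\ge0:\sum_rs_r\ge\sum_ry_r-D\}$. It is therefore continuously differentiable, as is $\|y^-\|^2$. The function $\phi$ is continuously differentiable, and it is nondecreasing on $[0,\infty)$ because $N\ge D^+$. Since $n$ is convex and piecewise linear, every jump in the derivative of $\Gamma$ is upward. It remains to check the second derivative between finitely many breakpoints.

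Let $\mathcal I=\{r:y_r<0\}$. When $D+n(y)<0$, let $\nu>0$ solve $\sum_r\max\{-y_r,\nu\}=-D$, and put $\mathcal A=\{r:-y_r>\nu\}\subseteq\mathcal I$. In this case $|\mathcal A|<m$, since otherwise $n(y)=-D$, and
$$\nu=\frac{\sum_{\mathcal A}y_r-D}{m-|\mathcal A|}.$$
The possible sets $\mathcal I$ and $\mathcal A$ and the sign of $D+n(y)$ are described by linear inequalities. They divide the line into finitely many intervals.

On an interval where $D+n\ge0$, we have $\Gamma=(N+n)^2-(D+n)^2$, which is affine. On an interval where $D+n<0$,
$$\Gamma=\sum_{\mathcal I\setminus\mathcal A}y_r^2+\Big(N-\sum_{\mathcal I}y_r\Big)^2-\frac{(\sum_{\mathcal A}y_r-D)^2}{m-|\mathcal A|}.$$
Half of its second derivative is
$$\sum_{\mathcal I\setminus\mathcal A}x_r^2+\Big(\sum_{\mathcal I}x_r\Big)^2-\frac{(\sum_{\mathcal A}x_r)^2}{m-|\mathcal A|}. \tag{C.1}$$
The number $\sum_{\mathcal A}x_r$ is the sum of the single term $\sum_{\mathcal I}x_r$ and the terms $-x_r$, $r\in\mathcal I\setminus\mathcal A$. If $|\mathcal I|<m$, there are at most $m-|\mathcal A|$ terms. If $|\mathcal I|=m$, the first term vanishes because $x$ has zero sum, and $m-|\mathcal A|$ terms remain. In both cases the Cauchy–Schwarz inequality shows that (C.1) is nonnegative. ∎

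## Appendix D

We prove Theorem 3(b). In the instance below, rare favorable prices are announced about $T/2$ periods in advance. The constants $C_0,C_1,C_2$ depend only on $v$, and $T$ is sufficiently large.

*A bound on $H_s^{-1}$.* Let $m=T-s+1\ge2$. We have $H_s=(1+v)\mathrm{Id}+v\Omega$, where $\Omega=[(-v)^{|i-j|}]$. The matrix $\Theta=(1-v^2)\Omega^{-1}$ is tridiagonal, with diagonal $(1,1+v^2,\dots,1+v^2,1)$ and adjacent entries $v$ (Kac et al., 1953). Therefore
$$\Theta H_s=(1+v)\big[\Theta+v(1-v)\mathrm{Id}\big].$$
The matrix in brackets is diagonally dominant with margin at least $1+v-2|v|>0$, and $\|\Theta\|_\infty\le4$. Hence $\|H_s^{-1}\|_1=\|H_s^{-1}\|_\infty\le C_0$, where $C_0$ is chosen to cover $m=1$ as well. By (3), $\mathbf 1'H_s^{-1}\mathbf 1\ge m/\Lambda$. Thus (B.1) gives
$$\|\mu^s\|_\infty\le C_0\Lambda/m,\qquad\|\zeta^s\|_1\le C_0(1+C_0\Lambda)\|f^s\|_1. \tag{D.1}$$

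*The instance.* Put
$$\ell=\lfloor T/2\rfloor,\qquad p=\frac{\ln T}{T},\qquad C_1=2C_0\Lambda,\qquad\tau=\Big\lfloor\frac{T}{16(8C_1+1)}\Big\rfloor.$$
In Lemma 3, take $f_j=h_{j-\ell}$ and $\xi_s=\chi_s-p$, where the $\chi_s$ are independent Bernoulli variables with mean $p$. The vectors $\eta_s$ are then identically distributed. Take $\bar z_t=1$ for $t\le\tau$, and
$$\bar z_t=\frac{4C_1p\tau}{T}+p\,\mathbf 1_{\{\ell+2\le t\le\ell+\tau\}}\qquad\text{for }t>\tau.$$

For $s\le T-\ell$, we have $f^s=H_s\mathbf e_{s+\ell}$. Hence $\zeta^s=\mathbf e_{s+\ell}-\mu^s$, with $\|\mu^s\|_\infty\le C_1/T$. For $s>T-\ell$, we have $\|f^s\|_1\le\sum_{j\ge s+\ell-T}|h_j|$, so (D.1) gives $\sum_{s>T-\ell}\|\zeta^s\|_1\le C_2$. Define
$$Q=\sum_{s=2}^{T-\ell}\chi_s,\qquad\tilde Z=\sum_{s>T-\ell}\xi_s\zeta^s.$$
Minkowski's inequality gives $E\|\tilde Z\|_1^2\le C_2^2p$. Since $|\xi_s|\le\chi_s+p$,
$$Z_t=\bar z_t+\xi_{t-\ell}\mathbf 1_{\{t\ge\ell+2\}}+\vartheta_t+\tilde Z_t,\qquad|\vartheta_t|\le C_1(Q/T+p). \tag{D.2}$$

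*Excess cost of the method.* Since $E|\xi_s|\le2p$, Markov's inequality shows that the event $\mathcal E=\{\sum_{s=2}^\tau|\xi_s|\le4p\tau\}$ has probability at least $1/2$. On $\mathcal E$, the choice of $\bar z$ ensures that
$$Y^t=\bar z+\sum_{s=2}^t\xi_s(\mathbf e_{s+\ell}-\mu^s)\ge0\qquad\forall\,t\le\tau.$$
Thus the method follows $Z$ through period $\tau$. Also $Z_t\ge1-4C_1p\tau/T$ for $t\le\tau$. The order remaining after period $\tau$ is therefore at most
$$\sum_{t>\tau}\bar z_t+4C_1p\tau\le(8C_1+1)p\tau\le pT/16.$$

The binomial variable $Q$ has mean asymptotic to $pT/2\to\infty$. Hence, with probability tending to one, $pT/4\le Q\le pT$ and $\|\tilde Z\|_1\le1/4$. These conditions and $\mathcal E$ hold together with probability at least $1/3$.

On this joint event, (D.2) gives $Z_t\ge1/2$ at each of the $Q$ dates $t=s+\ell\le T$ with $\chi_s=1$. All these dates are later than $\tau$. The sum of $Z_t-S_t^{SA}$ over them is at least $Q/2-pT/16\ge Q/4$. By the Cauchy–Schwarz inequality, $\|S^{SA}-Z\|^2\ge Q/16\ge pT/64$. Therefore
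$$\Delta(S^{SA})\ge\frac{\lambda\ln T}{192}. \tag{D.3}$$

*Optimal excess cost.* Let $\delta=(1+5C_1)p$. Put $x_t=\delta$ for $t>\tau$, and $x_t=-\delta(T-\tau)/\tau$ for $t\le\tau$. Then $x$ has zero sum, $\|x\|^2=O(p^2T)$, and $\delta T/\tau\le1$.

By (D.2), the vector $Z+x-\tilde Z$ is nonnegative when $Q\le4pT$, and its entries are always at least $-2C_1$. Since $Q$ has at most $T/2$ summands,
$$\Pr(Q>4pT)\le e^{-4pT}Ee^Q\le\exp\big((e-1)pT/2-4pT\big)\le T^{-3}.$$
It follows that
$$E\,n(Z+x)^2\le2(2C_1T)^2T^{-3}+2C_2^2p=O(p).$$
Inequality (13) now gives $\Delta^*=O((\ln T)^2/T)$. Together with (D.3), this proves Theorem 3(b). ∎
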